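# On Linear Stochastic Approximation without the Hurwitz Condition: Efficient Averaging and Sharp Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constant step-size stochastic approximation for a linear system $\bar A\theta=\bar b$ observed with additive and multiplicative noise. Existing central limit theorems and concentration inequalities with the Polyak–Ruppert covariance $\Gamma^*$ require $\bar A$ to be Hurwitz. We remove this requirement. With tapered averaging weights and one restart, the same recursion satisfies
$$\sqrt T\,|v^\top(\widehat\theta_T-\theta^*)|\le\sqrt{2\log(4/\delta)\,\{v^\top\Gamma^*v+\widetilde O(\Delta)\}}$$
with probability $1-\delta$, for every invertible $\bar A$ with spectrum in the closed right half-plane. The remainder $\Delta$ is $\min\{T^{-1/3},(\lambda T)^{-1/2}\}$ for a diagonalizable matrix with spectral gap $\lambda\ge0$. It is $T^{-1/(2m+1)}$ when Jordan blocks of size $m$ lie on the imaginary axis. We prove variance lower bounds that match these rates up to logarithms, for all step sizes and all weights that forget the initial point. We also show that efficient weights must amplify the initial error on a dense subset of the left half-plane. Finally, we give a gap-free concentration inequality for the ordinary uniform average.

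## 1 Introduction

Stochastic approximation solves an equation from noisy evaluations while storing only the current iterate. Ruppert [16] and Polyak and Juditsky [15] showed that this economy need not cost accuracy: the average of the iterates is asymptotically normal with the optimal covariance $\Gamma^*$.

Mou, Li, Wainwright, Bartlett and Jordan [14] developed a finite-sample form of this theory for linear equations $\bar A\theta=\bar b$ and a constant step size $\eta$. Their main results are a central limit theorem (CLT) and a directional concentration inequality [14, Theorems 1 and 2]. Both are governed by a covariance $\Gamma^*+O(\eta)$. Both assume that $\bar A$ is *Hurwitz*, meaning that its eigenvalues have strictly positive real parts.

That assumption fails in basic problems such as bilinear games, and the remainder in the concentration inequality diverges as the spectral gap closes. In the *critical* case, where eigenvalues may lie on the imaginary axis, Theorem 4 of [14] gives only a mean-squared error bound, whose constant is not optimal. It also needs $\bar A$ to be diagonalizable, since the uniform average can otherwise be inconsistent [14, Proposition 2]. This leaves open whether the optimal covariance can be reached when the iterates do not contract.

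We make three contributions.

1. We prove concentration with covariance $\Gamma^*$ and the sharp constant $\sqrt2$, together with a CLT, on the whole closed right half-plane (Theorem 1 and Corollary 1). Neither a gap nor diagonalizability is needed. The update rule is unchanged, but we taper the averaging weights and restart once.
2. We show that our remainder has the correct order at every admissible step size, and that neither the taper nor the restart can be omitted (Theorem 2). Proposition 1 shows what goes wrong in the left half-plane.
3. We extend the concentration inequality of [14] for the unmodified uniform average to a zero gap (Theorem 3).

**Technical overview.** We replace ergodicity by a finite-horizon stability argument. Multiplicative noise is harmless as long as $\eta^2\sum_{j<T}\|(I-\eta\bar A)^j\|^2$ is small, and this is compatible with $\eta T\to\infty$ even when the matrix powers grow polynomially. Tapering then cancels the undamped oscillations, so that all but $\widetilde O(1/\eta)$ samples enter the estimator with nearly the ideal coefficient $\bar A^{-1}/T$. The restart stops the initial error from feeding the multiplicative noise. To obtain the sharp remainder, we apply a telescoping identity inside the conditional variance. The lower bounds rest on the fact that real weights cannot switch off a rotating mode in fewer than about $1/\eta$ steps.

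### 1.1 Related work

For Hurwitz matrices, Lakshminarayanan and Szepesvári [12] bounded the mean-squared error of constant step-size averaging. After [14], Durmus et al. [6] showed that the step size must shrink with the moment order. Durmus, Moulines, Naumov and Samsonov [5] proved high-probability bounds with a remainder of order $T^{-1/4}$ on the $\sqrt T$ scale. Further concentration results appear in [10, 11]. For decreasing step sizes, Butyrin et al. [2] obtained the optimal $T^{-1/2}$ rate of Gaussian approximation, and Zhang and Xie [18] obtained sharp Wasserstein rates. Like these two papers, we keep the exact coefficient of each noise term and compare variances. All of these results need the unaveraged iterates to be attracted to the solution.

For bilinear games, Li et al. [13] and Du et al. [4] combined extragradient updates with restarts and reached the optimal statistical rate up to constant factors. We take the idea of restarting at an average from this work.

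Damping oscillations with smooth windows is classical. Our taper is an iterated moving average, known as the Kolmogorov–Zurbenko filter [17], and weighted Birkhoff averages [3] use the same principle. The use of uniform smoothness for random matrix products comes from [9, 6]. To our knowledge, efficiency of this recursion without the Hurwitz condition is new, as are the rates and lower bounds in that regime.

## 2 Background and problem formulation

### 2.1 Linear stochastic approximation

Let $(A_t,b_t)_{t\ge1}$ be i.i.d. pairs in $\mathbb R^{d\times d}\times\mathbb R^d$ with mean $(\bar A,\bar b)$. We assume that $\bar A$ is invertible and put $\theta^*=\bar A^{-1}\bar b$. Starting from a deterministic $\theta_0$, the recursion is
$$\theta_t=\theta_{t-1}-\eta(A_t\theta_{t-1}-b_t).\tag{1}$$
Define
$$\Xi_t=A_t-\bar A,\qquad \varepsilon_t=b_t-A_t\theta^*,\qquad \Sigma^*=\operatorname{cov}(\varepsilon_1),\qquad \Gamma^*=\bar A^{-1}\Sigma^*\bar A^{-\top}.$$
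We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

### 2.2 Some motivating examples

**Example 1 (Games).** Stochastic gradient descent-ascent on a convex-concave quadratic game has the form (1) with $\bar A+\bar A^\top\succeq0$. In a bilinear game, $\bar A$ is a skew-symmetric matrix $R$, so its spectrum is purely imaginary. If the actions in one such game shift the gradients of a second copy, then $\bar A=\begin{pmatrix}R&I\\0&R\end{pmatrix}$, which is not diagonalizable.

**Example 2 (Momentum).** Consider least squares with Hessian $H\succ0$. The momentum method with friction $\alpha\ge0$ has the form (1) in dimension $2d$, with mean matrix $\begin{pmatrix}0&I\\-H&\alpha I+\eta H\end{pmatrix}$; see [14, Example 2]. Its gap vanishes as $\alpha,\eta\to0$.

## 3 Main results and their consequences

**Assumption 1.** For a given $p\ge2$, the quantities $a:=\sup_{\|u\|=1}\|\Xi_1u\|_p$ and $\sigma:=\|\varepsilon_1\|_p$ are finite.

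The noises in $A_t$ and $b_t$ may be correlated. Under the tail condition of [14], both $a$ and $\sigma$ grow at most polynomially in $p$.

**Assumption 2.** There are $\kappa\ge1$, an integer $m\ge1$ and $\lambda\in[0,1]$ such that
$$\|\exp(-y\bar A)\|\le\kappa(1+y)^{m-1}\mathrm e^{-\lambda y}\qquad\text{for all }y\ge0 .$$

By the Jordan decomposition, Assumption 2 holds with $\lambda=0$ whenever no eigenvalue has negative real part. One can take $m$ to be the size of the largest Jordan block on the imaginary axis, or $m=1$ if there is none. A Hurwitz matrix satisfies it with $m=1$ and some $\lambda>0$.

With the convention $1/0=\infty$, define
$$L=\min\Big\{\eta T,\frac1\lambda\Big\},\qquad \gamma=\eta L^{2m-1},\qquad \Delta=\frac1{\eta T}+\gamma.\tag{2}$$

### 3.1 Efficient averaging on the closed half-plane

Fix a number $\nu\ge\|\bar A^{-1}\|$ and set
$$h=\lceil6\nu/\eta\rceil,\qquad k=\lceil2\log T\rceil,\qquad n=kh,\qquad N=T-2n .$$
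Let $J$ be a sum of $k$ independent uniform variables on $\{0,\dots,h-1\}$. Let $U$ be uniform on $\{0,\dots,N-1\}$ and independent of $J$. These variables serve only to define deterministic weights.

* **Pilot stage.** Run (1) for $n$ steps from $\theta_0$, and form $\theta'=\sum_t\mathbb P(J=t)\,\theta_t$.
* **Main stage.** Run (1) from $\theta'$ on the next $N+n$ samples. Index the new iterates from zero, and return $\widehat\theta_T=\sum_t\mathbb P(J+U=t)\,\theta_t$.

The procedure uses $T$ samples and stores two vectors. The final weights equal $1/N$, apart from a ramp of length at most $n$ at each end.

Let $M\ge2$ be an upper bound on $\kappa,\nu,\|\bar A\|,\|\theta_0-\theta^*\|,a$ and $\sigma$, and put $\Lambda=Mp\log T$. The gap $\lambda$ does not enter $\Lambda$.

**Theorem 1.** *There are exponents $c_0,c$, depending only on $m$, with the following property. Suppose that Assumptions 1 and 2 hold, $T\ge3$ and $\Delta\le\Lambda^{-c_0}$. Then $n\le T/4$, and the following hold for every unit vector $v$.*

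*(a) The mean-squared error satisfies*
$$T\,\mathbb E\big(v^\top(\widehat\theta_T-\theta^*)\big)^2\le v^\top\Gamma^*v+\Lambda^c\Delta .$$

*(b) If $\delta\in(0,1)$ and $p\ge\log(4T/\delta)$, then with probability at least $1-\delta$,*
$$\sqrt T\,\big|v^\top(\widehat\theta_T-\theta^*)\big|\le\sqrt{2\log(4/\delta)\,\big\{v^\top\Gamma^*v+\Lambda^c\Delta\big\}} .$$

*(c) The estimator is asymptotically linear, in the sense that*
$$\Big\|\sqrt T(\widehat\theta_T-\theta^*)-\frac1{\sqrt T}\sum_{t=1}^T\bar A^{-1}\varepsilon_t\Big\|_p^2\le\Lambda^c\Delta .$$

**Remarks.** Under the tail condition of [14], the factor $\Lambda^c$ in (b) is polylogarithmic in $T/\delta$. To choose the step size, put
$$\Delta_*=\min\big\{T^{-1/(2m+1)},\ (\lambda^{2m-1}T)^{-1/2}\big\}.$$
At $\eta=1/(T\Delta_*)$, both terms of $\Delta$ equal $\Delta_*$. One term decreases in $\eta$ and the other increases, so $\Delta\ge\Delta_*$ for every $\eta$. This gives the following orders.

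| Matrix | Step size | Remainder |
|---|---|---|
| Fixed and Hurwitz | $T^{-1/2}$ | $T^{-1/2}$ |
| $m=1$, any gap $\lambda\in[0,1]$ | $\max\{T^{-2/3},\sqrt{\lambda/T}\}$ | $\min\{T^{-1/3},(\lambda T)^{-1/2}\}$ |
| Blocks of size $m$ on the axis | $T^{-2m/(2m+1)}$ | $T^{-1/(2m+1)}$ |

When $v^\top\Gamma^*v>0$, the remainder keeps its order when taken outside the square root in (b). For $m=1$ it is then $\widetilde O(T^{-1/3})$ uniformly in the gap. This is smaller than the $T^{-1/4}$ terms that [14, 5] obtain with a fixed positive gap.

For asymptotic purposes, one tuning works for all problems, and second moments suffice.

**Corollary 1.** *Take $\eta=\exp(\sqrt{\log T})/T$ and $\nu=\log T$. Suppose that $(A_1,b_1)$ is square integrable, and that $\bar A$ is invertible with no eigenvalue of negative real part. Then*
$$\sqrt T(\widehat\theta_T-\theta^*)\xrightarrow{d}\mathcal N(0,\Gamma^*).$$

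In particular, the factor $2$ in Theorem 1(b) cannot be replaced by a smaller constant valid for all $\delta$.

### 3.2 Lower bounds

Fix $m\ge1$ and $\lambda\in[0,1]$, and put $\zeta=\lambda+\mathrm i$. Identify $\mathbb R^{2m}$ with $\mathbb C^m$, and define
$$(\bar Ay)_j=\zeta y_j+y_{j+1}\quad(\text{with }y_{m+1}=0),\qquad v^\top y=\operatorname{Re}y_m.\tag{3}$$
Let all entries of the real matrix $\Xi_t$ and the real vector $b_t$ be independent uniform signs. Then $\theta^*=0$ and $\Sigma^*=I$. Assumption 2 holds with $\kappa=1$, and $a,\sigma,\|\bar A\|,\|\bar A^{-1}\|$ are bounded in terms of $m$ alone.

For real weights $w_0,\dots,w_{T-1}$ that sum to one, define
$$\mathcal R=\frac{T\operatorname{var}\big(v^\top\sum_tw_t\theta_t\big)}{v^\top\Gamma^*v},\qquad \beta(\xi)=\sum_tw_t(1-\eta\xi)^t .$$
Thus $\mathcal R$ is the variance relative to the optimum. The number $\beta(\xi)$ is the factor by which an initial error along an eigenvector with eigenvalue $\xi$ survives in the mean. The weights may be negative and may depend on $\bar A$.

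**Theorem 2.** *There is $c_m>0$, depending only on $m$, such that in problem (3), for all $T\ge8$, all $\eta>0$, all $\theta_0$ and all weights,*
$$\mathcal R\ge1-2|\beta(\zeta)|+c_m\min\{1,\Delta\}.\tag{4}$$
*If $\lambda=0$, then in addition:*

*(i) uniform weights have $\mathcal R\ge2-2|\beta(\zeta)|$;*

*(ii) all weights have $\mathcal R\ge(1+|(\theta_0)_m|^2)(1-2|\beta(\zeta)|)$.*

The main stage of our procedure has $|\beta(\zeta)|=\widetilde O(T^{-3/2})$, by (11) below. Applying (4) conditionally on the pilot shows that the remainder in Theorem 1(a) is sharp up to logarithms. More generally, no step size and no weights with $|\beta(\zeta)|=o(\Delta_*)$ achieve an excess variance $o(\Delta_*)$, even when started at $\theta^*$. Claims (i) and (ii) show that omitting the taper or the restart costs a constant factor.

The next result concerns eigenvalues outside the closed half-plane.

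**Proposition 1.** *Consider any sequence of step sizes and weights, indexed by $T$, for which $\mathcal R\to1$ and $\beta_T(\zeta)\to0$ in one fixed problem of the form (3). Then the sequence $(\beta_T(\xi))_T$ is unbounded for a dense set of $\xi$ in the open left half-plane.*

### 3.3 The uniform average without a gap

Although $\bar\theta_T=T^{-1}\sum_{t<T}\theta_t$ can be inefficient, it still concentrates. Write $\Gamma_T=T\operatorname{cov}(\bar\theta_T)$ and $S=\sigma+\kappa a\|\theta_0-\theta^*\|$.

**Theorem 3.** *Let $\delta\in(0,1)$. Suppose that Assumption 1 holds with $p\ge\log(4T/\delta)$ and Assumption 2 holds with $m=1$. Suppose also that*
$$1/T\le\eta\le1,\qquad \eta L\big(\|\bar A\|^2+p\kappa^2a^2\big)\le1/108.\tag{5}$$
*Then for every $v$, with probability at least $1-\delta$,*
$$\sqrt T\,|v^\top(\bar\theta_T-\theta^*)|\le\sqrt{2\log(4/\delta)\,v^\top\Gamma_Tv}+C\kappa\|\bar A^{-\top}v\|\Big\{\frac{\|\theta_0-\theta^*\|}{\eta\sqrt T}+\frac{pS(1+\kappa aL)}{\sqrt T}\Big\}.$$
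*Moreover, $\sqrt{v^\top\Gamma_Tv}\le C\kappa S\|\bar A^{-\top}v\|$. Here $C$ is a universal constant.*

When $L=1/\lambda$, the second condition in (5) has the same form as the step-size condition of [14, Theorem 2], and $\Gamma_T$ is the finite-sample version of the covariance used there. When $\lambda=0$, condition (5) permits $\eta$ of order $T^{-1/2}$ up to logarithms. Under the tail condition of [14], the whole right side is then polylogarithmic in $T/\delta$. This gives a high-probability counterpart of [14, Theorem 4].

## 4 Applications

### 4.1 Minimax games

If $\bar A+\bar A^\top\succeq0$, then $\|\exp(-y\bar A)\|\le1$. Theorem 1 therefore applies with $\kappa=m=1$ and $\lambda=0$ to every convex-concave quadratic game with a unique saddle point. With $\eta=T^{-2/3}$, ordinary descent-ascent updates attain the covariance $\Gamma^*$ up to $\widetilde O(T^{-1/3})$, without extragradient steps or regularization. The coupled games of Example 1 have $m=2$, and $\eta=T^{-4/5}$ gives the remainder $\widetilde O(T^{-1/5})$.

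### 4.2 Momentum with little or no friction

Let $\bar A$ be the matrix of Example 2, and let $P=\operatorname{diag}(H,I)$. Then $P\bar A+\bar A^\top P\succeq0$. Hence Assumption 2 holds with $m=1$, $\lambda=0$ and $\kappa^2=\|P\|\,\|P^{-1}\|$. The norms of $\bar A$ and $\bar A^{-1}$ are bounded uniformly over $\alpha,\eta\in[0,1]$.

The noise at the solution is $(0,-\varepsilon)$, where $\varepsilon$ is the noise of the original regression problem. Since $\bar A^{-1}(0,-\varepsilon)=(H^{-1}\varepsilon,0)$, Theorem 1 gives the covariance $H^{-1}\operatorname{cov}(\varepsilon)H^{-1}$ up to $\widetilde O(T^{-1/3})$, uniformly in the friction $\alpha\in[0,1]$.

## 5 Proofs

**Summary of notation.** Put $\Phi=I-\eta\bar A$, $\varphi_j=\|\Phi^j\|$ and $\ell=\log(4/\delta)$. Define
$$r_t=\theta_t-\theta^*,\qquad e_t=\varepsilon_t-\Xi_tr_{t-1},\qquad G=\eta^2\sum_{j=0}^{T-1}\varphi_j^2 .$$
Let $\mathcal F_t$ be generated by the starting point and the first $t$ samples of the run under consideration.

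### 5.1 Preliminaries

The $e_t$ are martingale differences, and $r_t=\Phi r_{t-1}+\eta e_t$. For finitely supported weights, it follows that
$$\sum_tw_tr_t=Br_0+\sum_{t\ge1}K_te_t,\qquad B=\sum_tw_t\Phi^t,\qquad K_t=\eta\sum_{j\ge t}w_j\Phi^{j-t}.\tag{6}$$

We use the following consequence of uniform smoothness [9, Proposition 4.3]. For $p\ge2$, a Euclidean-valued martingale with initial value $X_0$ and differences $X_t$ satisfies
$$\Big\|X_0+\sum_{t\ge1}X_t\Big\|_p^2\le\|X_0\|_p^2+(p-1)\sum_{t\ge1}\|X_t\|_p^2.\tag{7}$$

The next three lemmas are proved in Appendix A.

**Lemma 1.** *Suppose that Assumption 2 holds, $1/T\le\eta\le1$ and $\eta L\|\bar A\|^2\le1/4$. Then*
$$\varphi_j\le3\kappa(1+\eta j)^{m-1}\mathrm e^{-\eta j/(2L)}\qquad\text{for }0\le j\le T .$$

**Lemma 2.** *Suppose that Assumption 1 holds and $pa^2G\le1/4$. Let $r_0\in L^p$ be independent of the samples, let $T'\le T$, and put $S'=\sigma+a\max_{t\le T'}\|\Phi^tr_0\|_p$. Then for $1\le t\le T'$,*
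$$\|e_t\|_p\le2S',\qquad\|r_t-\Phi^tr_0\|_p\le2S'\sqrt{pG}.$$

**Lemma 3.** *Let $(X_t)$ be at most $T$ real martingale differences with $\|X_t\|_p\le y$, where $p\ge\max\{2,\log(4T/\delta)\}$. Put $V=\sum_t\mathbb E[X_t^2\mid\mathcal F_{t-1}]$. Then for every $s\ge0$,*
$$\mathbb P\Big(\Big|\sum_tX_t\Big|>s\sqrt{2\ell}+2y\ell,\ \ V\le s^2\Big)\le\frac{3\delta}4 .$$

### 5.2 Proof of Theorem 1

In this proof, $X\lesssim Y$ means $X\le\Lambda^{c'}Y$ for an exponent $c'$ that depends only on $m$. These exponents do not depend on $c_0\ge2$, which we take sufficiently large. Since $\Lambda\ge4$, the notation absorbs constants that depend on $m$.

**Step 1: Deterministic estimates.** The hypothesis on $\Delta$ gives $\eta T\ge1$, $L\ge1$ and $\eta\le\eta L\le\gamma\le1/(4M^2)$. In particular,
$$\Delta\ge\frac1{\eta T}+\eta\ge T^{-1/2}.$$
Lemma 1 applies and yields $\varphi_j\lesssim L^{m-1}\mathrm e^{-\eta j/(4L)}$ for $j\le T$. Writing $\bar\varphi=\max_{j\le T}\varphi_j$, we obtain
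$$G\lesssim\gamma,\qquad\eta\bar\varphi^2\lesssim\gamma,\qquad\bar\varphi\lesssim\sqrt T,\qquad n\lesssim1/\eta\le T\Delta.\tag{8}$$
For $c_0$ large, this gives $pa^2G\le1/4$ and $n\le T/4$. Since $\eta n\lesssim1$, Lemma 1 also gives $\max_{j\le n}\varphi_j\lesssim1$.

Let $F=\mathbb E\,\Phi^J$. Summing a geometric series for each of the $k$ components of $J$ gives $F=(\eta h\bar A)^{-k}(I-\Phi^h)^k$. By the binomial theorem, $\|(I-\Phi^h)^k\|\le2^k\max_{j\le n}\varphi_j$. Therefore
$$\|F\|\le3^{-k}\max_{j\le n}\varphi_j\lesssim T^{-2}.\tag{9}$$

**Step 2: The pilot stage.** Lemma 2 with $T'=n$ gives $\|e_t\|_p\lesssim1$. For the pilot weights, $B=F$ and $\|K_t\|\le\eta\max_{j\le n}\varphi_j\lesssim\eta$. By (6) and (7),
$$\|\theta'-\theta^*\|_p\lesssim T^{-2}+\eta\sqrt n\lesssim\sqrt\eta .$$

From now on, $r_t$ and $e_t$ refer to the main stage, so that $r_0=\theta'-\theta^*$. By (8), $\|\Phi^tr_0\|_p\lesssim\bar\varphi\sqrt\eta\lesssim\sqrt\gamma$. A second application of Lemma 2 shows that throughout the main stage,
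$$\|e_t\|_p\lesssim1,\qquad\|r_t\|_p\lesssim\sqrt\gamma.\tag{10}$$

**Step 3: The coefficients of the main stage.** We have $B=F\cdot N^{-1}\sum_{j<N}\Phi^j$, so that
$$\|B\|\lesssim T^{-3/2}.\tag{11}$$
Conditionally on $J$, the weights are uniform on $\{J,\dots,J+N-1\}$. Summing the geometric series in (6) gives
$$K_t=\frac1N\bar A^{-1}C_t,\qquad C_t=\mathbb E\,\Phi^{(J-t)_+}-\mathbb E\,\Phi^{(J+N-t)_+},\qquad1\le t\le N+n.$$
The first expectation has norm $\lesssim1$, and it equals $I$ when $t>n$. The second equals $\Phi^{N-t}F$ when $t\le N$, and it has norm $\lesssim1$ when $t>N$. Let $\mathcal I=\{n+1,\dots,N\}$, a set of size $T-3n$. By (8) and (9),
$$\|C_t-I\|\lesssim1/T\ \text{ for }t\in\mathcal I,\qquad\|C_t\|\lesssim1\ \text{ for the other }2n\text{ indices}.\tag{12}$$

**Step 4: The conditional variance.** Put $u=\bar A^{-\top}v$ and $X_t=u^\top C_te_t$. Then $\|X_t\|_p\lesssim1$ and
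$$v^\top(\widehat\theta_T-\theta^*)=v^\top Br_0+\frac1N\sum_tX_t.\tag{13}$$
The conditional covariance of $e_t$ is $\Sigma(r_{t-1})$, where
$$\Sigma(r):=\operatorname{cov}(\varepsilon_1-\Xi_1r)=\Sigma^*+\mathcal L(r)+\operatorname{cov}(\Xi_1r).$$
Here $\mathcal L$ is linear, $\|\mathcal L(r)\|\le2a\sigma\|r\|$, and $\|\operatorname{cov}(\Xi_1r)\|\le a^2\|r\|^2$.

Consider $V=\sum_tu^\top C_t\Sigma(r_{t-1})C_t^\top u$. By (12), each term with $t\notin\mathcal I$ is $\lesssim1+\|r_{t-1}\|^2$. For $t\in\mathcal I$, replacing $C_t$ by $I$ changes the term by $\lesssim(1+\|r_{t-1}\|^2)/T$. Using the linearity of $\mathcal L$ and the identity $u^\top\Sigma^*u=v^\top\Gamma^*v$, we get
$$V\le T\,v^\top\Gamma^*v+W,\qquad0\le W\lesssim n+\sum_t\|r_{t-1}\|^2+\Big\|\sum_{t\in\mathcal I}r_{t-1}\Big\|.$$
Bounding the last sum term by term would give $T\sqrt\gamma$, which is too large. Instead we use the telescoping identity of [15, 14]:
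$$\bar A\sum_{t\in\mathcal I}r_{t-1}=\frac{r_n-r_N}\eta+\sum_{t\in\mathcal I}e_t.$$
By (7) and (10), the right side has $L^p$ norm $\lesssim1/\eta+\sqrt T$. Consequently,
$$\|W\|_{p/2}\lesssim n+T\gamma+1/\eta+\sqrt T\lesssim T\Delta.\tag{14}$$

**Step 5: Conclusion.** We use the bounds $v^\top\Gamma^*v\lesssim1$ and $0\le(T/N)^2-1\le12n/T\lesssim\Delta$.

For (a), the two terms in (13) are orthogonal. Thus $T$ times the mean-squared error equals $T\,\mathbb E(v^\top Br_0)^2+(T/N^2)\,\mathbb EV$. The claim follows from (11) and (14).

For (b), Markov's inequality shows that each of the events
$$\{W>\mathrm e^2\|W\|_{p/2}\}\qquad\text{and}\qquad\{\|Br_0\|>\mathrm e\|Br_0\|_p\}$$
has probability at most $\mathrm e^{-p}\le\delta/8$. Apply Lemma 3 with $s^2=Tv^\top\Gamma^*v+\mathrm e^2\|W\|_{p/2}$, and note that $1\le\ell\le p$. With probability at least $1-\delta$,
$$\sqrt T|v^\top(\widehat\theta_T-\theta^*)|\le\sqrt{2\ell\{v^\top\Gamma^*v+\Lambda^{c'}\Delta\}}+\Lambda^{c'}T^{-1/2}.$$
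The square root is $\lesssim1$, and $T^{-1/2}\le\Delta$. Squaring the right side therefore absorbs the last term into the remainder, at the cost of a larger exponent.

For (c), write
$$\sum_tC_te_t-\sum_{t\in\mathcal I}\varepsilon_t=\sum_{t\notin\mathcal I}C_te_t+\sum_{t\in\mathcal I}\big\{(C_t-I)e_t-\Xi_tr_{t-1}\big\}.$$
By (7), (10) and (12), the squared $L^p$ norm of this martingale is $\lesssim n+T\gamma\lesssim T\Delta$. The sum of the $3n$ remaining variables $\varepsilon_t$ from the two stages has squared $L^p$ norm $\lesssim n$. Finally, replacing the normalization $\sqrt T/N$ by $1/\sqrt T$ costs $\lesssim\Delta$ in $L^p$, and $\sqrt T\|Br_0\|_p\lesssim1/T$. This proves (c). ∎

### 5.3 Proof of Corollary 1

Assumption 1 holds with $p=2$, and Assumption 2 holds with $\lambda=0$ and some $m\le d$. For large $T$ we have $\nu\ge\|\bar A^{-1}\|$, and we may take $M=\log T$. Then
$$\Delta=\exp(-\sqrt{\log T})+T^{-1}\exp(2m\sqrt{\log T}),$$
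which tends to zero faster than any negative power of $\Lambda=2\log^2T$. The claim follows from Theorem 1(c) and the CLT for i.i.d. vectors. ∎

### 5.4 Proof of Theorem 2

Put $z=1-\eta\zeta$ and $g_t=\mathbb E\|r_{t-1}\|^2$. For $1\le t\le T$, define
$$x_t=T\eta\zeta\sum_{j=t}^{T-1}w_jz^{j-t},$$
so that $x_T=0$. In problem (3) we have
$$\operatorname{cov}(e_t)=(1+g_t)I,\qquad v^\top K_ty=\operatorname{Re}\frac{x_ty_m}{T\zeta},\qquad v^\top\Gamma^*v=|\zeta|^{-2}.$$
Hence (6) gives $\mathcal R=T^{-1}\sum_t(1+g_t)|x_t|^2$. Summing a geometric series shows that $T^{-1}\sum_tx_t=1-\beta(\zeta)$. Therefore
$$\mathcal R=1-2\operatorname{Re}\beta(\zeta)+\mathcal E,\qquad\mathcal E:=\frac1T\sum_{t=1}^T\big\{|x_t-1|^2+g_t|x_t|^2\big\}.\tag{15}$$
We bound $\mathcal E$ from below in two ways.

**The cost of a small step size.** For $t<T$, the definition of $x_t$ gives
$$(x_t-x_{t+1})/\zeta=T\eta w_t-\eta x_{t+1}.$$
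Put $Y_t=\operatorname{Im}\{(x_t-1)/\zeta\}$. Since $w_t$ is real and $1\le|\zeta|^2\le2$,
$$|Y_{t+1}-Y_t|\le\eta|x_{t+1}-1|,\qquad|Y_t|\le|x_t-1|,\qquad Y_T=|\zeta|^{-2}\ge\tfrac12 .$$
It follows that $Y_{t+1}^2-Y_t^2\le2Y_{t+1}(Y_{t+1}-Y_t)\le2\eta|x_{t+1}-1|^2$. Summing these inequalities, we find that for every $t$,
$$\tfrac14\le Y_T^2\le|x_t-1|^2+2\eta\sum_{j=1}^T|x_j-1|^2 .$$
Averaging over $t$ yields
$$\mathcal E\ge\frac1T\sum_t|x_t-1|^2\ge\frac1{4(1+2\eta T)}.\tag{16}$$
This proves (4) when $\eta T\le1$.

**The cost of a large step size.** The $e_t$ are orthogonal and $\operatorname{cov}(e_t)\succeq I$, so $g_t\ge\eta^2\sum_{j=0}^{t-2}\varphi_j^2$. For $t\ge T/2$, this gives
$$g_t\ge G_-:=\eta^2\sum_{0\le j\le T/4}\varphi_j^2\ge\eta^2 .$$
For $g\ge0$ and $x\in\mathbb C$, we have $|x-1|^2+g|x|^2\ge g/(1+g)$. Hence
$$\mathcal E\ge\tfrac14\min\{1,G_-\}.\tag{17}$$

Now suppose that $\eta T>1$, so that $L\ge1$. Let $j_0=L/(4\eta)\le T/4$. If $j_0<2m$, then $G_-\ge\eta^2\ge(8m)^{-2}$, and (4) follows.

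Suppose instead that $j_0\ge2m$. Since $|z|^2\ge1-2\eta\lambda$, Bernoulli's inequality gives $|z|^{2j}\ge1/2$ for all integers $0\le j\le j_0$. For $j\ge m$, the $(1,m)$ entry of the complex matrix $\Phi^j$ has modulus $\binom j{m-1}\eta^{m-1}|z|^{j-m+1}$, and $\binom j{m-1}\ge(j/m)^{m-1}$. The interval $[j_0/2,j_0]$ contains at least $j_0/4$ integers. Summing over them,
$$G_-\ge\frac{j_0}8\Big(\frac{j_0}{2m}\Big)^{2m-2}\eta^{2m}=c_m'\gamma$$
for some $c_m'>0$. Together with (15), (16) and (17), this proves (4).

**The case $\lambda=0$.** Here $|z|\ge1$. For uniform weights, $x_t=1-z^{T-t}$, so $\mathcal E\ge1$. This proves (i). For arbitrary weights, $g_t\ge\|\Phi^{t-1}\theta_0\|^2\ge|(\theta_0)_m|^2$. Also $T^{-1}\sum_t|x_t|^2\ge|1-\beta(\zeta)|^2\ge1-2|\beta(\zeta)|$. This proves (ii). ∎

### 5.5 Proof of Proposition 1

By (15), $\mathcal E\to0$. Then (16) and (17) force $\eta T\to\infty$ and $\eta\to0$. Define the polynomial
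$$Q(y)=\frac1T\sum_{t=1}^Tx_ty^{T-t}.$$
Since $T^{-1}\sum_t|x_t-1|\to0$, we have $|Q|\le2$ on the closed unit disc for large $T$. For the same reason,
$$Q(1-s/T)\to\frac{1-\mathrm e^{-s}}s\qquad\text{for each }s>0.\tag{18}$$

Suppose that $(\beta_T(\xi))_T$ is bounded at every point of some nonempty open subset of the left half-plane. By Baire's theorem, it is uniformly bounded on a closed disc $\mathcal D$ in the open left half-plane. Let $\xi_0$ be the centre of $\mathcal D$, and put $y(\xi)=(1-\eta\xi)^{-1}$. Interchanging sums gives
$$(1-\eta\xi)^{T-1}Q(y(\xi))=\frac1T\sum_tx_t(1-\eta\xi)^{t-1}=\zeta\,\frac{\beta_T(\xi)-\beta_T(\zeta)}{\zeta-\xi}.$$
The right side is uniformly bounded on $\mathcal D$, and $|1-\eta\xi|\ge1+\eta|\operatorname{Re}\xi|$ there. Thus, for some $c_1>0$ and all large $T$, we have $|Q|\le2\mathrm e^{-c_1\eta T}$ on $y(\mathcal D)$.

Let $y_0=y(\xi_0)$, and consider the disc automorphism $\mu(y)=(y-y_0)/(1-\bar y_0y)$. Then
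$$|\mu(y(\xi))|=\frac{|\xi-\xi_0|}{|\xi+\bar\xi_0-\eta\xi\bar\xi_0|}.$$
On $\partial\mathcal D$, this exceeds some $\varrho\in(0,1)$ that does not depend on $T$. By Rouché's theorem, $\mu(y(\mathcal D))$ contains the closed disc of radius $\varrho$ about zero. Hadamard's three-circle theorem, applied to $Q\circ\mu^{-1}$, now gives
$$|Q(y)|\le2\exp\Big(-c_1\eta T\,\frac{\log|\mu(y)|}{\log\varrho}\Big)\qquad\text{whenever }\varrho\le|\mu(y)|\le1 .$$
At $y=1-s/T$, with $s$ fixed,
$$1-|\mu(y)|^2=\frac{(1-y^2)(1-|y_0|^2)}{|1-\bar y_0y|^2}\sim\frac{4s|\operatorname{Re}\xi_0|}{\eta T|\xi_0|^2}.$$
Letting $T\to\infty$ and using (18), we obtain $(1-\mathrm e^{-s})/s\le2\mathrm e^{-c_2s}$, where $c_2>0$ does not depend on $s$. This is false for large $s$. ∎

### 5.6 Proof of Theorem 3

We need one estimate on random products, proved in Appendix B. Define
$$\psi_j=\sup_{\|x\|=1}\|(I-\eta A_j)\cdots(I-\eta A_1)x\|_p,\qquad\psi_0=1.$$

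**Lemma 4.** *Under the hypotheses of Theorem 3, $pa^2G\le1/4$ and $\eta\sum_{j<T}\psi_j\le13\kappa L$.*

For uniform weights, $B=\bar A^{-1}(I-\Phi^T)/(\eta T)$ and $K_t=\bar A^{-1}(I-\Phi^{T-t})/T$. Put $u_t=K_t^\top v$ and $\bar u=4\kappa\|\bar A^{-\top}v\|/T$. Lemmas 1, 2 and 4 give
$$|v^\top Br_0|\le\bar u\|r_0\|/\eta,\qquad\|u_t\|\le\bar u,\qquad\|e_t\|_p\le6S.\tag{19}$$
The martingale $\sum_tu_t^\top e_t$ has predictable variation $Z^2$, where
$$Z=\Big(\sum_{t=1}^Tf_t(r_{t-1})^2\Big)^{1/2},\qquad f_t(r)=\big\{\mathbb E\big(u_t^\top(\varepsilon_1-\Xi_1r)\big)^2\big\}^{1/2}.$$
Each $f_t$ is $a\bar u$-Lipschitz. Also $\mathbb EZ^2=v^\top\Gamma_Tv/T\le36T\bar u^2S^2$, which proves the stated bound on $\Gamma_T$.

Let a superscript $(j)$ indicate that sample $j$ has been replaced by an independent copy. The moment inequality of Boucheron, Bousquet, Lugosi and Massart [1, Theorem 2] applies to any integrable function of independent variables and any $p\ge2$. Combined with conditional Jensen, it gives
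$$\|(Z-\mathbb EZ)_+\|_p\le\sqrt{3p}\,\Big\|\Big(\sum_j(Z-Z^{(j)})_+^2\Big)^{1/2}\Big\|_p.\tag{20}$$

Define the $T\times T$ matrix $D$ by $D_{tj}=\|r_{t-1}-r_{t-1}^{(j)}\|$. If $Z>0$, the numbers $\omega_t=f_t(r_{t-1})/Z$ form a unit vector. By Cauchy–Schwarz, $Z^{(j)}\ge\sum_t\omega_tf_t(r^{(j)}_{t-1})$, and so $Z-Z^{(j)}\le a\bar u\sum_t\omega_tD_{tj}$. Hence
$$\sum_j(Z-Z^{(j)})_+^2\le a^2\bar u^2\|D\|^2 .$$
This bound also holds when $Z=0$.

For $t\le j$ we have $D_{tj}=0$. For $t>j$, the difference $r_j-r_j^{(j)}=\eta(e_j-e_j^{(j)})$ is propagated by an independent product of $t-1-j$ matrices. Thus $\|D_{tj}\|_p\le12\eta S\psi_{t-1-j}$. By Lemma 4, every row sum and column sum of $D$ has $L^p$ norm at most $156\kappa SL$.

The operator norm of $D$ is at most the largest of these $2T$ sums, and $(2T)^{1/p}\le\mathrm e$. Therefore $\|D\|_p\le156\,\mathrm e\,\kappa SL$. By (20) and Markov's inequality, with probability at least $1-\delta/4$,
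$$Z\le\sqrt{v^\top\Gamma_Tv/T}+C\sqrt p\,a\bar u\kappa SL .$$
Apply Lemma 3 with $s$ equal to this bound and $y=6\bar uS$. Adding the bias term from (19) and using $\ell\le p$ completes the proof. ∎

## 6 Discussion

The Polyak–Ruppert covariance does not require the recursion to contract. Invertibility and polynomial growth of the mean flow are enough. The gap and the Jordan structure affect only the remainder, whose worst-case order we have determined up to logarithms.

Several questions remain. We have not optimized the polynomial dependence on $M$ or the logarithmic factors, and our procedure uses the horizon $T$. The lower bounds concern the variance of weighted averages of the recursion (1). They do not cover methods that change the update or store an estimate of $\bar A$, which may have smaller remainders. It would also be useful to treat Markovian data and nonlinear equations with a critical Jacobian.

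## A Proofs of the preliminary lemmas

### A.1 Proof of Lemma 1

Since $\eta\le1\le L$, we have $\eta^2\|\bar A\|^2\le\eta/(4L)\le1/4$. The logarithmic series gives $\Phi=\exp(-\eta\bar A+E)$, where $E$ commutes with $\bar A$ and $\|E\|\le\eta^2\|\bar A\|^2\le\eta/(4L)$. Hence
$$\varphi_j\le\kappa(1+\eta j)^{m-1}\exp\Big(-\lambda\eta j+\frac{\eta j}{4L}\Big).$$
For $j\le T$, the inequality $\lambda\eta j\ge\eta j/L-1$ holds both when $L=1/\lambda$ and when $L=\eta T$. Substituting it proves the claim. ∎

### A.2 Proof of Lemma 2

We use induction on $t$. The bound on $r_t-\Phi^tr_0$ is trivial at $t=0$. Suppose that the claims hold up to time $t-1$. Since $\Xi_t$ is independent of $r_{t-1}$,
$$\|e_t\|_p\le\sigma+a\|r_{t-1}\|_p\le S'+2aS'\sqrt{pG}\le2S'.$$
Applying (7) to $r_t-\Phi^tr_0=\eta\sum_{j=1}^t\Phi^{t-j}e_j$ then gives $\|r_t-\Phi^tr_0\|_p^2\le4pG(S')^2$. ∎

### A.3 Proof of Lemma 3

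We use Freedman's inequality in its supermartingale form [8, 7]. If the $Y_t$ are adapted, $Y_t\le b$ and $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le0$, then for $x>0$,
$$\mathbb P\Big(\sum_tY_t\ge x,\ \sum_t\mathbb E[Y_t^2\mid\mathcal F_{t-1}]\le s^2\Big)\le\exp\Big(-\frac{x^2}{2(s^2+bx/3)}\Big).$$

We may assume that $y>0$. Take $b=\mathrm ey$ and $Y_t=\min\{X_t,b\}$, so that $Y_t\le X_t$ and $Y_t^2\le X_t^2$. For $x=s\sqrt{2\ell}+2y\ell\ge s\sqrt{2\ell}+2b\ell/3$, the right side is at most $\mathrm e^{-\ell}=\delta/4$. The same argument applies to $-X_t$. Finally, Markov's inequality gives $\mathbb P(\max_t|X_t|>b)\le T\mathrm e^{-p}\le\delta/4$. Adding the three probabilities proves the lemma. ∎

## B Proof of Lemma 4

Let $q=1+\eta/(2L)\le2$, and define
$$G_q=\eta^2\sum_{j<T}q^j\varphi_j^2,\qquad\Psi=\eta^2\sum_{j<T}q^j\psi_j^2 .$$
By Lemma 1 with $m=1$,
$$G\le G_q\le9\kappa^2\eta^2\sum_{j\ge0}\mathrm e^{-\eta j/(2L)}\le9\kappa^2\eta^2(1+2L/\eta)\le27\kappa^2\eta L.$$
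Condition (5) therefore gives $pa^2G_q\le1/4$, which proves the first claim.

Fix a unit vector $x$, and let $y_j=(I-\eta A_j)\cdots(I-\eta A_1)x$. Then $y_j=\Phi^jx-\eta\sum_{i=1}^j\Phi^{j-i}\Xi_iy_{i-1}$. By (7),
$$\psi_j^2\le\varphi_j^2+pa^2\eta^2\sum_{i=1}^j\varphi_{j-i}^2\psi_{i-1}^2 .$$
In particular, every $\psi_j$ is finite. Multiplying by $\eta^2q^j$ and summing over $j<T$ gives
$$\Psi\le G_q+pa^2qG_q\Psi\le G_q+\Psi/2 .$$
Hence $\Psi\le54\kappa^2\eta L$. Since $\sum_{j\ge0}q^{-j}=1+2L/\eta\le3L/\eta$, Cauchy–Schwarz yields
$$\eta\sum_{j<T}\psi_j\le\sqrt{54\kappa^2\eta L\cdot3L/\eta}\le13\kappa L .\qquad∎$$
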